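# A SHORT PROOF OF STRONG CONVERGENCE OF TWO ALGORITHMS FOR NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yao, Liou and Kang proved strong convergence of an implicit and an explicit projection algorithm for a nonexpansive mapping, with a fixed point, on a closed convex subset of a Hilbert space. We derive both theorems, under the original conditions on the parameters, from one elementary inequality. The proof needs no weak convergence, no asymptotic regularity and no prior bound on the iterates.

*Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Nonexpansive mapping, strong convergence, approximate fixed point, asymptotic radius.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $T:C\to C$ is nonexpansive, that is,

$$\|Tx-Ty\|\le\|x-y\|,\quad \forall x,y\in C.$$

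Its fixed point set $Fix(T)$ is assumed to be nonempty, and $P_C$ stands for the metric projection onto $C$.

Strongly convergent approximations of a fixed point go back to the implicit scheme of Browder [3] and the explicit scheme of Halpern [9]. For averaged mappings, Chidume and Chidume [4] and Suzuki [17] showed that Halpern's scheme converges whenever its parameters tend to zero and have divergent sum. Li, Yao, Liou and Kang [11] obtained a result of this kind for the projected algorithm

$$x_{n+1}=(1-\lambda)x_n+\lambda P_C[\alpha_n\beta_nx_n+(1-\alpha_n)Tx_n],\quad n\ge0, \tag{1.1}$$

where $\lambda\in(0,1)$ and $\alpha_n,\beta_n\in[0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$.

Their proof first finds the limit $x^*$ of an implicit algorithm by weak compactness and the demiclosedness principle. It then bounds $\{x_n\}$, obtains $\|x_n-Tx_n\|\to0$ from Suzuki's lemma [16], and compares the two algorithms to get

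$$\limsup_{n\to\infty}\langle x^*,x^*-x_n\rangle\le0. \tag{1.2}$$

Xu's lemma [18] finishes the argument.

Parts of this pattern have been removed for related Halpern-type schemes. Subsequence arguments such as Maingé's [12] replace Suzuki's lemma (see, e.g., [1], [2], [14], [15]). They still need a form of (1.2) along a subsequence, which comes from demiclosedness or from an implicit scheme. Weak compactness was avoided by Halpern [9] for the implicit scheme, and by Kohlenbach [10], Ferreira, Leuştean and Pinto [7], and Dinis and Pinto [5] for explicit ones. These last three works are the closest to ours in spirit. They use almost nearest points in place of the projection onto $Fix(T)$, but retain asymptotic regularity and an approximate form of (1.2).

The aim of this note is to prove the theorems of [11] without any of these intermediate steps. Instead of the distance to a fixed point, we measure the asymptotic distance to a sequence of approximate fixed points whose norms are as small as possible. One inequality for this quantity shows directly that the iterates form a Cauchy sequence.

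## 2. Preliminaries

We use two basic facts of Hilbert space geometry. The first is the projection inequality

$$\|P_Cu-q\|^2+\|P_Cu-u\|^2\le\|q-u\|^2,\quad\forall u\in H,\ q\in C. \tag{2.1}$$

The second follows by expanding the squares: if $u=\sum_i w_iv_i$ is a finite convex combination, then

$$\sum_i w_i\|z-v_i\|^2=\|z-u\|^2+\sum_iw_i\|u-v_i\|^2,\quad\forall z\in H. \tag{2.2}$$

For two points with weights $1-\lambda$ and $\lambda$, the last sum equals $\lambda(1-\lambda)\|v_1-v_2\|^2$.

Define

$$\mu=\sup_{r\ge1}\ \inf_{y\in C}\big(\|y\|^2+r\|y-Ty\|^2\big). \tag{2.3}$$

Taking $y=z$ shows that $0\le\mu\le\|z\|^2$ for every $z\in Fix(T)$, so $\mu$ is finite. For each integer $k\ge1$, choose $q_k\in C$ with

$$\|q_k\|^2+k\|q_k-Tq_k\|^2\le\mu+\frac1k.$$

Then $\{q_k\}$ is bounded and $\|q_k-Tq_k\|\to0$. Put

$$\varphi(x)=\limsup_{k\to\infty}\|x-q_k\|^2,\quad x\in H.$$

This function is finite. By the choice of $q_k$ and the estimate $\|Tx-q_k\|\le\|x-q_k\|+\|Tq_k-q_k\|$, it satisfies

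$$\varphi(0)\le\mu\qquad\text{and}\qquad\varphi(Tx)\le\varphi(x),\quad\forall x\in C. \tag{2.4}$$

The tools just used are classical. Formula (2.3) is a quadratic penalization. The function $\varphi$ and the second inequality in (2.4) belong to Edelstein's method of asymptotic centers ([6], see also [8]), and similar functions are used for implicit schemes in Banach spaces (cf. [13]). What we have not found in earlier work is the use of this norm-minimizing choice of $\{q_k\}$ to obtain a recursion for $\varphi$ along the iterates, as Lemma 2.2 does.

**Lemma 2.1.** *If $\{z_n\}\subset C$ and $\varphi(z_n)\to0$, then $\{z_n\}$ converges strongly. Its limit is the only zero of $\varphi$, and it is a fixed point of $T$ of least norm.*

*Proof.* For $x,y\in H$, the triangle inequality gives

$$\|x-y\|\le\sqrt{\varphi(x)}+\sqrt{\varphi(y)}. \tag{2.5}$$

Hence $\varphi$ has at most one zero, and $\{z_n\}$ is a Cauchy sequence with a limit $p\in C$. Since $\sqrt{\varphi(p)}\le\|p-z_n\|+\sqrt{\varphi(z_n)}\to0$, we have $\varphi(p)=0$. By (2.4), $\varphi(Tp)=0$ as well, so $Tp=p$. Finally, (2.5) and (2.4) give $\|p\|^2\le\varphi(0)\le\mu\le\|z\|^2$ for all $z\in Fix(T)$. □

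**Lemma 2.2.** *For every $\varepsilon>0$ there is $K>0$ with the following property. Let $x\in C$ and $\alpha,\beta\in[0,1]$, and set*

$$\theta=\alpha(1-\beta),\qquad y=P_C[\alpha\beta x+(1-\alpha)Tx].$$

*If $K\theta\le1-\alpha$, then*

$$\varphi(y)\le(1-\theta)\varphi(x)+\theta\varepsilon+K\theta\|x-y\|^2. \tag{2.6}$$

*Proof.* Choose $r\ge1$ for which the infimum in (2.3) is at least $\mu-\varepsilon$, and let $K=2r$. Since $\|y-Ty\|\le\|y-Tx\|+\|x-y\|$, we have

$$\mu\le\varepsilon+\|y\|^2+K\|y-Tx\|^2+K\|x-y\|^2. \tag{2.7}$$

The point $u=\alpha\beta x+(1-\alpha)Tx$ is the convex combination of $x$, $Tx$ and $0$ with weights $\alpha\beta$, $1-\alpha$ and $\theta$. By (2.2), the function

$$g(z)=\alpha\beta\|z-x\|^2+(1-\alpha)\|z-Tx\|^2+\theta\|z\|^2$$

differs from $\|z-u\|^2$ by a constant. Thus (2.1) gives $\|y-q_k\|^2+g(y)\le g(q_k)$. Taking upper limits, we obtain

$$\begin{aligned}
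\varphi(y)+g(y)&\le\alpha\beta\varphi(x)+(1-\alpha)\varphi(Tx)+\theta\varphi(0)\\
&\le(1-\theta)\varphi(x)+\theta\mu\\
&\le(1-\theta)\varphi(x)+\theta\varepsilon+g(y)+K\theta\|x-y\|^2.
\end{aligned}$$

The second line uses (2.4), and the third uses (2.7) and $K\theta\le1-\alpha$. Cancelling $g(y)$ yields (2.6). □

## 3. Main results

We begin with the implicit algorithm. Fix $\beta\in[0,1)$. For $t\in(0,1)$, the self-mapping $x\mapsto P_C[t\beta x+(1-t)Tx]$ of $C$ has Lipschitz constant at most $1-(1-\beta)t<1$. Banach's contraction principle therefore gives exactly one $x_t\in C$ with

$$x_t=P_C[t\beta x_t+(1-t)Tx_t]. \tag{3.1}$$

**Theorem 3.1** (cf. [11, Theorem 3.1]). *Let $T$ be a nonexpansive self-mapping of a nonempty closed convex set $C$ in a real Hilbert space, with $Fix(T)\ne\emptyset$, and let $\beta\in[0,1)$. Then the solutions $x_t$ of (3.1) converge strongly, as $t\to0$, to a fixed point of $T$ of least norm.*

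*Proof.* Given $\varepsilon>0$, take $K$ from Lemma 2.2. For $0<t\le1/(K+1)$, that lemma applies with $\alpha=t$, $x=y=x_t$ and $\theta=t(1-\beta)>0$. Inequality (2.6) then reduces to $\varphi(x_t)\le\varepsilon$. Hence $\varphi(x_t)\to0$ as $t\to0$. By Lemma 2.1, all sequences $\{x_{t_n}\}$ with $t_n\to0$ converge to the same fixed point of least norm. □

We turn to the main theorem of [11]. The proof does not use Theorem 3.1.

**Theorem 3.2** (cf. [11, Theorem 3.2]). *Let $T$ be a nonexpansive self-mapping of a nonempty closed convex set $C$ in a real Hilbert space, with $Fix(T)\ne\emptyset$. Let $\lambda\in(0,1)$, and let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy*

(i) $\lim_{n\to\infty}\alpha_n=0$;

(ii) $\sum_{n=0}^\infty\alpha_n=\infty$;

(iii) $\limsup_{n\to\infty}\beta_n<1$.

*Then, for every $x_0\in C$, the iterates (1.1) converge strongly to a fixed point of $T$ of least norm.*

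*Proof.* Write $\theta_n=\alpha_n(1-\beta_n)$ and $y_n=P_C[\alpha_n\beta_nx_n+(1-\alpha_n)Tx_n]$, so that $x_{n+1}=(1-\lambda)x_n+\lambda y_n\in C$. Given $\varepsilon>0$, take $K$ from Lemma 2.2. By (i), there is $N$ such that

$$K\theta_n\le\min\{1-\alpha_n,\,1-\lambda\},\quad\forall n\ge N.$$

Apply (2.2) to $x_n$ and $y_n$ with $z=q_k$, take upper limits in $k$, and use (2.6). For $n\ge N$ this gives

$$\begin{aligned}
\varphi(x_{n+1})&\le(1-\lambda)\varphi(x_n)+\lambda\varphi(y_n)-\lambda(1-\lambda)\|x_n-y_n\|^2\\
&\le(1-\lambda\theta_n)\varphi(x_n)+\lambda\theta_n\varepsilon.
\end{aligned}$$

By induction,

$$\varphi(x_n)\le\varepsilon+\varphi(x_N)\prod_{j=N}^{n-1}(1-\lambda\theta_j),\quad\forall n\ge N.$$

Conditions (ii) and (iii) give $\sum\theta_j=\infty$, so the product tends to zero. As $\varepsilon$ was arbitrary, $\varphi(x_n)\to0$, and Lemma 2.1 applies. □

The choice $\beta_n=0$ recovers [11, Corollary 3.3].

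**Corollary 3.3.** *Let $C$, $T$ and $\lambda$ be as in Theorem 3.2, and let $\{\alpha_n\}\subset[0,1]$ satisfy (i) and (ii). Then, for every $x_0\in C$, the iterates*

$$x_{n+1}=(1-\lambda)x_n+\lambda P_C[(1-\alpha_n)Tx_n],\quad n\ge0,$$

*converge strongly to a fixed point of $T$ of least norm.*

**Remark 3.4.** In the usual proofs the limit $x^*$ is chosen first, and (1.2) must then be proved to show that the iterates cannot asymptotically have smaller norm than $x^*$. Here that role is played by (2.7), which is immediate from the definition of $\mu$. The equality $\mu=\|x^*\|^2$ is never assumed. It follows from the last line of the proof of Lemma 2.1, after convergence has been established.
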